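\documentclass[a4paper,12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fw}{\widetilde w}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Adversarial Gaussian shifts]{Focused Width and the Detection of Adversarial Gaussian Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adversary sees a standard Gaussian vector in $\R^n$ and then shifts it in a direction chosen from a set $T$. We prove that, for every $T$, the radius at which the shift becomes detectable is the focused Gaussian width of $T$, up to a factor polylogarithmic in $n$. This establishes a conjecture of Mendelson, Paouris and Vershynin up to logarithms, which cannot be removed entirely.

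The reason is that every centered subgaussian vector is, outside an event of small probability, a polylogarithmic multiple of a sum of two standard Gaussian vectors. We also obtain a two-summand version of Talagrand's convexity problem with polylogarithmic loss.
\end{abstract}

\maketitle

\section{Introduction}
A perturbation of Gaussian data can be fixed in advance, or it can be chosen by someone who has already seen the data. The first situation is now understood for arbitrary sets of perturbations. Here we study the second: {\em which geometric quantity decides whether an adversarial shift can be detected?}

Throughout, $g$ is a standard Gaussian vector in $\R^n$, $\gamma_n$ is its law, and $C$ denotes absolute constants.

\subsection{Fixed shifts}
For $T\subseteq S^{n-1}$, the critical radius $r(T)$ is the infimum of those $r$ for which some Borel set $A$ satisfies
\begin{equation}\label{eq:fixed}
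\gamma_n(A)\ge0.9,\qquad \sup_{t\in T}\gamma_n(A+rt)\le0.1 .
\end{equation}
Abdalla, Paouris and Vershynin \cite{APV} proved that $r(T)\gtrsim\kappa(T)^{-1/2}$, where
\[
\kappa(T)=\inf_\mu\|\ip t{t'}\|_{\psi_1}
\]
and $t,t'$ are independent samples from a probability measure $\mu$ on $T$. Zheng and Wang \cite{ZW} proved the reverse inequality for all $T$.

\subsection{Adversarial shifts}
Now let $T\subseteq\R^n$, and let the adversary replace $g$ by $g-rt$, where $t\in T$ may depend on $g$. A test with acceptance region $A$ can be fooled exactly when $g\in A+rT$. Following Mendelson, Paouris and Vershynin \cite{MPV}, we call $r$ \emph{detectable} if some Borel set $A$ satisfies
\begin{equation}\label{eq:adv}
\gamma_n(A)\ge0.9,\qquad \gamma_n(A+rT)\le0.1,
\end{equation}
using outer measure if necessary. Let $r_{\rm ad}(T)$ be the infimum of the detectable radii. It was conjectured in \cite{MPV} that detectability is governed by the \emph{focused width}
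\[
\fw(T)=\inf\big\{\E\|g\|:\ \|\cdot\|\text{ is a seminorm with }\|t\|\ge1\text{ for all }t\in T\big\}.
\]

\subsection{Main results}
We prove this conjecture up to logarithms, with no assumption on $T$.

\begin{theorem}\label{thm:main}
Let $T\subseteq\R^n$. Every $r>20\,\fw(T)$ is detectable, and no
\[
r<\frac{\fw(T)}{C\log^{23}(2n)}
\]
is detectable.
\end{theorem}

The first assertion is elementary and goes back to \cite{MPV}. The second says that thresholding a norm is a nearly optimal test against every adversary. We have not optimized the exponent $23$.

To hide a shift $t$, the adversary needs a vector $x$ such that $x$ and $x+t$ both look Gaussian. The heart of the paper is the construction of such a vector.

\begin{theorem}\label{thm:two}
Let $t$ be a random vector in $\R^n$ with $\E e^{\ip vt}\le e^{|v|^2/2}$ for all $v$. Let $0<\delta<1$ and $\lambda\ge C\log^{23}(2n/\delta)$. Then $t$ can be coupled with two standard Gaussian vectors $G,G'$, dependent in general, so that
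\[
\mathbb P\big(t=\lambda(G+G')\big)\ge1-\delta .
\]
\end{theorem}

The same construction gives a statement about sumsets.

\begin{theorem}\label{thm:convex}
If $A,B\subseteq\R^n$ are Borel sets with $\gamma_n(A),\gamma_n(B)\ge2/3$, then there is a symmetric convex set $K$ with $\gamma_n(K)\ge1/2$ and
\[
K\subseteq C\log^{23}(2n)\,(A+B).
\]
\end{theorem}

Finally, a short argument compares the two detection problems. It bounds $\kappa(T)$ from both sides by a geometric quantity, complementing the lower bounds in \cite{APV}.

\begin{proposition}\label{prop:compare}
For every nonempty $T\subseteq S^{n-1}$,
\[
\fw(T)^{-2}\lesssim\kappa(T)\lesssim\fw(T)^{-1}
\quad\text{and}\quad
r(T)\le r_{\rm ad}(T)\lesssim r(T)^2 .
\]
\end{proposition}

The square cannot be replaced by a smaller power. For the sphere, $r(T)\asymp n^{1/4}$, while Theorem~\ref{thm:main} gives $r_{\rm ad}(T)=n^{1/2-o(1)}$.

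\subsection{Related literature}
The adversarial radius was determined in \cite{MPV} for a class of highly symmetric sets. Huang \cite{Huang} showed that the conjecture fails if one asks for absolute constants; we recall his example in Section~\ref{s:cube}. We know of no earlier lower bound for general sets that comes within a subpolynomial factor of $\fw(T)$.

Talagrand \cite{Tal} asked whether a bounded number of Minkowski sums of a large set must contain a large convex set. He showed that two summands do not suffice, even after dilation by a constant. Song \cite{Song} related the question to sums of Gaussian vectors, and Hua, Song and Tudose \cite{HST} answered it positively. Detection involves exactly two Gaussian vectors, the true one and the shifted one, so their theorem does not apply here, and we do not use it.

Several of our tools have antecedents. Splitting a measure into concentrated pieces at a controlled cost in information is in the spirit of Austin \cite{Austin} and Eldan \cite{Eldan}. Prescribing cumulants through a polynomial in a Gaussian goes back to Cornish and Fisher \cite{CF}. We also use a cumulant expansion as in Barbour \cite{Barbour}, a graph bound similar to that of Mingo and Speicher \cite{MS}, and the iteration of Haagerup and Pisier \cite{HP} for matrix chaos.

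\section{Focused Width and Subgaussian Priors}
In this section, we prove the easy half of Theorem~\ref{thm:main} and show that a set of large focused width carries a subgaussian measure.

If $r>20\fw(T)$, choose a seminorm with $\|t\|\ge1$ on $T$ and $m:=\E\|g\|<r/20$. Let $A=\{x:\|x\|\le10m\}$. Then $\gamma_n(A)\ge0.9$ by Markov's inequality, and $A+rT$ is disjoint from $A$. Thus $r$ is detectable.

\begin{lemma}\label{lem:prior}
If $W>0$ and $\fw(T)>CW$, then there is a random vector $t\in T$ with
\[
\E\cosh\ip v{Wt}\le2e^{|v|^2/2}\qquad\text{for all }v\in\R^n.
\]
\end{lemma}

\begin{proof}
The seminorms with $\E\|g\|\le CW$ are uniformly Lipschitz, so they form a compact set under pointwise convergence. Hence $\fw(F)>CW$ for some finite $F\subseteq T$.

Let $f\ge0$ be even and convex with $\E f(g)\le1$. The symmetric convex set $K=\{f\le2\}$ has $\gamma_n(K)\ge1/2$. The mean of a Gaussian seminorm is at most a constant times its median, so $\E\|g\|_K\le C$. Therefore $WF$ meets $K$, that is, $\min_{t\in F}f(Wt)\le2$. The functions $f$ form a convex set. By the minimax theorem, a single probability measure on $F$ satisfies $\E f(Wt)\le2$ for all of them. Take $f=e^{-|v|^2/2}\cosh\ip v\cdot$.
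\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Apply Lemma~\ref{lem:prior} with $W\asymp\fw(T)$ and $v=t'$. Then $\E\cosh(W\ip t{t'})\le2\sqrt e$, so $\kappa(T)\lesssim1/\fw(T)$. Since \eqref{eq:adv} implies \eqref{eq:fixed}, the lower bound of \cite{APV} gives
\[
\fw(T)^{1/2}\lesssim\kappa(T)^{-1/2}\lesssim r(T)\le r_{\rm ad}(T)\le20\fw(T).\qedhere
\]
\end{proof}

\subsection{The case of the cube}\label{s:cube}
The following example is from \cite{Huang}. Let $T=\{\pm n^{-1/2}\}^n$. Comparing Gaussian and Rademacher averages gives $\fw(T)\asymp\sqrt n$. Put $a=r/\sqrt n$ and $f(x)=\sum_i\cos(\pi x_i/a)$. Every shift from $rT$ changes the sign of $f$, while $f(g)$ has mean $ne^{-\pi^2/(2a^2)}$ and variance at most $n$. For large $n$, the set $A=\{f>0\}$ therefore satisfies \eqref{eq:adv} once $r\ge C\sqrt{n/\log n}$. So some logarithmic loss is necessary in Theorem~\ref{thm:main}.

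\section{Decomposition into Pure Priors}
In this section, we split an arbitrary prior into pieces that satisfy a Poincar\'e inequality.

From now on, $D\ge C_0\log(2n)$ is an integer, where $C_0$ is a sufficiently large absolute constant. In particular, $D$ is large. We set
\[
\sigma=D^{-20},\qquad \tau=6D\sigma,\qquad \rho=D^4 .
\]
The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|F\|_q=(\E|F|^q)^{1/q}$. We write $I(\cdot\,;\cdot)$ for mutual information. A random vector $\omega$ has \emph{Poincar\'e constant} at most $\alpha$ if $\Var f(\omega)\le\alpha\E|\nabla f(\omega)|^2$ for all locally Lipschitz, square integrable $f$.

\begin{definition}[Purity]
Let $t$ be a finitely supported random vector, and let $Y=t+\sigma g$ with $g$ independent of $t$. We call $t$ \emph{pure} if
\begin{equation}\label{eq:pure}
\Var G(t,Y)\le25\sigma^2\,\E|\nabla G(t,Y)|^2
\end{equation}
for every locally Lipschitz, square integrable $G$ that is a polynomial of degree at most two in its first argument.
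\end{definition}

Purity is invariant under translation. It implies that $\Cov t\preceq25\sigma^2I_n$ and that $Y$ has Poincar\'e constant at most $25\sigma^2$.

\begin{lemma}\label{lem:pure}
Let $t$ be finitely supported with $|t|\le e^D$. There is a finitely valued random variable $Z$ such that $t$ is pure conditionally on each value of $Z$, and
\[
I(t;Z)\le\sigma^{-2}\big(4D\,\E|t|^2+ne^{-D}\big).
\]
\end{lemma}

\begin{proof}
For $0\preceq M\preceq e^{2D}I_n$, let $\mathcal S(M)=(2D+2)\tr M-\tr(M\log M)$. This function is concave, its gradient is at least $I_n$, and
\[
0\le\mathcal S(M)\le(3D+2)\tr M+ne^{-D}.
\]
Let $\mu$ be the law of $t$. For a probability measure $\nu$ on its support, put
\[
\Phi(\nu)=2I_\nu(t;Y)+\sigma^{-2}\,\E_\nu\mathcal S\big(\Cov_\nu(t\mid Y)\big)-H(\nu),
\]
where $H$ is Shannon entropy. Choose a finite mixture $\mu=\sum_zp_z\nu_z$ that minimizes $\sum_zp_z\Phi(\nu_z)$. It exists by continuity and Carath\'eodory's theorem. Let $Z$ be the label of the component. Comparing with the trivial mixture gives
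\[
I(t;Z)=H(\mu)-\sum_zp_zH(\nu_z)\le2I_\mu(t;Y)+\sigma^{-2}\E_\mu\mathcal S\big(\Cov_\mu(t\mid Y)\big).
\]
As $2I_\mu(t;Y)\le\sigma^{-2}\E|t|^2$, the information bound follows.

\medskip
\textbf{The second variation.} We now work under one component $\nu$. Let $a=a(t)$ have mean zero, and put $\bar a=\E[a\mid Y]$ and $a'=a-\bar a$. Let $m$ and $M$ be the mean and covariance of $t$ given $Y$, and set
\[
b=\E[a'(t-m)\mid Y],\qquad \Delta=\E[a'(t-m)^{\otimes2}\mid Y].
\]
Under $(1+\varepsilon a)\nu$, the density of $Y$ is multiplied by $1+\varepsilon\bar a$. The conditional covariance becomes $M+s\Delta-s^2bb^{\mathsf T}$, where $s=\varepsilon/(1+\varepsilon\bar a)$. Use an eigenbasis of $M$ on its range, with eigenvalues $\lambda_i$. The second derivative of $(1+\varepsilon\bar a)\,\mathcal S(M+s\Delta-s^2bb^{\mathsf T})$ at $\varepsilon=0$ is
\[
-\sum_{i,j}\Delta_{ij}^2\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}-2\ip b{\nabla\mathcal S(M)b}\le-2N,
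\qquad N:=\sum_{i,j}\frac{\Delta_{ij}^2}{\lambda_i+\lambda_j}+|b|^2 .
\]
The second derivatives of $I(t;Y)$ and $H$ are $-\E\bar a^2$ and $-\E a^2$. By minimality, splitting $\nu$ into $(1\pm\varepsilon a)\nu$ cannot decrease the average of $\Phi$. Letting $\varepsilon\to0$, and using concavity and Fatou's lemma for the middle term of $\Phi$, we get
\begin{equation}\label{eq:var}
2\E\bar a^2+2\sigma^{-2}\E N\le\E a^2 .
\end{equation}

\textbf{The Poincar\'e inequality.} Let $\E G=0$ and take $a=\E[G\mid t]$. Write $G=\ip{t-m}{B(t-m)}+\ip c{t-m}+d$, with coefficients depending on $Y$ and $B$ symmetric. Then $\E[|\nabla_tG|^2\mid Y]=4\tr(BMB)+|c|^2$. By Cauchy--Schwarz,
\[
\E a^2=\E\bar aG+\E\big[\ip\Delta B+\ip bc\big]\le\|\bar a\|_2\|G\|_2+(\E N)^{1/2}\|\nabla_tG\|_2 .
\]
So \eqref{eq:var} gives $\|a\|_2\le(\|G\|_2+\sigma\|\nabla_tG\|_2)/\sqrt2$. The Gaussian Poincar\'e inequality gives $\|G-a\|_2\le\sigma\|\nabla_YG\|_2$. Adding these bounds and rearranging yields $\|G\|_2\le5\sigma\|\nabla G\|_2$.
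\end{proof}

\section{Cumulants of a Pure Prior}\label{s:cum}
Let $t$ be centered and pure, with covariance $\Sigma$ and $L(\xi)=\log\E e^{\ip\xi t}$. Suppose that, given $t$, a vector $x$ had Laplace transform
\[
\exp\big(|\xi|^2/2+\ip{\eta(\xi)}t-L(\eta(\xi))\big).
\]
Then $x$ would be standard Gaussian, and so would $x+t$ provided that
\begin{equation}\label{eq:idea}
L(\eta(\xi)+\xi)=L(\eta(\xi)).
\end{equation}
In this section, we solve \eqref{eq:idea} approximately up to degree $D$, with small coefficients. The next section turns this formal solution into a random vector.

\subsection{Tensor norms}
We call the indices of a tensor its \emph{legs}. For a nonempty proper subset $S$ of the legs of $Q$, let $\|Q\|_S$ be the operator norm of $Q$ as a map from the legs in $S$ to the others. We call this map a \emph{flattening}, and put
\[
[Q]=\max_S\|Q\|_S .
\]
Then $|Q|\le\sqrt n\,[Q]$, and symmetrization does not increase $[Q]$.

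\begin{lemma}\label{lem:graph}
Let $Q$ be obtained by contracting tensors $Q_1,\dots,Q_m$, $m\ge2$, along the edges of a connected multigraph without loops. If every $Q_i$ keeps a free leg, then $[Q]\le\prod_i[Q_i]$.
\end{lemma}

\begin{proof}
Fix $S$. Split the vertices into nonempty classes $V_1,V_2$ so that each vertex of $V_1$ has a free leg in $S$, and each vertex of $V_2$ has a free leg outside $S$. List $V_1$ by decreasing distance to $V_2$, and then $V_2$ by increasing distance to $V_1$. Orient all edges forward, and regard the free legs in $S$ as incoming and the other free legs as outgoing. Every vertex now has both an incoming and an outgoing leg. The flattening of $Q$ is therefore a composition of flattenings of the $Q_i$, tensored with identities.
\end{proof}

We identify a polynomial $P(\xi)=\sum_{k\ge2}\ip{P_k}{\xi^{\otimes k}}$ with its symmetric coefficient tensors and write $\|P\|_{(R)}=\sum_kR^k[P_k]$. The same notation applies to $\R^n$-valued polynomials, for which $P_k$ has one extra leg. We write $Q(Q')$ for the contraction of $Q'$ with the last legs of $Q$. The sign $\equiv$ denotes equality of formal power series in $\xi$ up to degree $D$.

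Let $X$ be a random vector with all moments and formal cumulant series $L^X(\xi)=\sum_k\ip{L^X_k}{\xi^{\otimes k}}$. Its \emph{Appell polynomials} $A_k$ are defined by
\[
e^{\ip\xi x-L^X(\xi)}=\sum_{k\ge0}\ip{A_k(x)}{\xi^{\otimes k}}/k! .
\]
For $k\ge1$ and symmetric $Q$, this definition gives
\begin{equation}\label{eq:appell}
\E A_k(X)=0,\quad \nabla\ip Q{A_k}=kQ(A_{k-1}),\quad \E[X\otimes A_k(X)]=(k+1)!\,L^X_{k+1}.
\end{equation}
For $X=g$ these are the Hermite tensors $H_k$, and $\E\ip Q{H_k(g)}^2=k!\,|Q|^2$.

\subsection{A weighted bound on cumulants}
Solving \eqref{eq:idea} requires division by $\Sigma$, whose eigenvalues may be far smaller than $\sigma^2$. The factor $\sqrt{\beta\beta'}$ in the next lemma pays for this division.

\begin{lemma}\label{lem:cum}
Let $E,E'$ be subspaces on which the quadratic form $\Sigma$ is at most $\beta$ and $\beta'$ respectively, where $\beta,\beta'\le\tau^2$. Let $j,l\ge1$ and $k=j+l\le D$. Then for $Q\in E^{\otimes j}$ and $Q'\in E'^{\otimes l}$,
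\[
|\ip{L_k}{Q\otimes Q'}|\le4(2\tau)^{k-2}\sqrt{\beta\beta'}\,|Q|\,|Q'| .
\]
In particular, $[L_k]\le(2\tau)^k$.
\end{lemma}

\begin{proof}
Let $A_k$ be the Appell polynomials of $t$. Let $V_k$ be the supremum of $\|\ip Q{A_k(t)}\|_2$ over symmetric $Q\in E^{\otimes k}$ with $|Q|\le1$. We claim that
\begin{equation}\label{eq:Vk}
V_k\le\tau^{k-1}\sqrt\beta,\qquad 1\le k\le D.
\end{equation}
This is clear for $k=1$. For $k\ge2$, let $G(t,Y)$ be the contraction of $Q$ with the derivative $\nabla_\xi^2\nabla_\zeta^{k-2}$, at $\xi=\zeta=0$, of
\[
\exp\big(\ip\xi t+\ip\zeta Y-L(\xi+\zeta)-\sigma^2|\zeta|^2/2\big).
\]
Then $G$ is quadratic in $t$. For $Y=t+\sigma g$, the last display is the generating function of the $A_i(t)$ at $\xi+\zeta$, times that of the $H_i(g)$ at $\sigma\zeta$. Hence $\E[G\mid t]=\ip Q{A_k(t)}$ and
\[
\nabla_tG=2\sum_{i=0}^{k-2}\binom{k-2}i\sigma^i\,Q\big(A_{k-1-i}(t)\otimes H_i(g)\big).
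\]
The formula for $\nabla_YG$ is the same, with $(k-2)\binom{k-3}i$ in place of $2\binom{k-2}i$. By \eqref{eq:pure} and induction,
\[
V_k\le5\sigma k\sum_{i=0}^{k-2}(k\sigma)^iV_{k-1-i}\le5D\sigma\,\tau^{k-2}\sqrt\beta\sum_{i\ge0}6^{-i}=\tau^{k-1}\sqrt\beta .
\]
This proves \eqref{eq:Vk}, and the same argument applies to $E'$.

For $\xi\in E$ and $\zeta\in E'$, we have
\[
L(\xi+\zeta)-L(\xi)-L(\zeta)=\log\Big(1+\sum_{j,l\ge1}\frac{\ip{\E[A_j\otimes A_l]}{\xi^{\otimes j}\otimes\zeta^{\otimes l}}}{j!\,l!}\Big).
\]
By \eqref{eq:Vk}, the bilinear form $\E[A_j\otimes A_l]$ has norm at most $\theta\tau^{j+l}$ on $E^{\otimes j}\times E'^{\otimes l}$, where $\theta=\sqrt{\beta\beta'}/\tau^2\le1$. Operator norms multiply under tensor products. So the coefficient of bidegree $(j,l)$ has norm at most $\theta$ times the coefficient of $u^jv^l$ in
\[
-\log\big(1-(e^{\tau u}-1)(e^{\tau v}-1)\big).
\]
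This series has nonnegative coefficients, and its value at $u=v=1/(2\tau)$ is less than $1$. The norm is thus at most $\theta(2\tau)^k$. On the left side, the coefficient is $\binom kjL_k$.
\end{proof}

\subsection{Solving the equation}

\begin{proposition}\label{prop:formal}
There is an $\R^n$-valued polynomial $w$, with terms of degrees $2,\dots,D-1$, such that $\|w\|_{(2\rho)}\le1$ and
\begin{equation}\label{eq:formal}
L\big(w(\xi)+\xi/2\big)-L\big(w(\xi)-\xi/2\big)\equiv-2^{-D}\ip\xi{w(\xi)} .
\end{equation}
\end{proposition}

\begin{proof}
Let $\widetilde\Sigma=\Sigma+2^{-D}I_n$. Split $\R^n$ into the spectral subspaces of $\widetilde\Sigma$ for the intervals $(\beta/2,\beta]$, with \emph{levels} $\beta\in\{2^{-1},\dots,2^{-D}\}$. Only levels $\beta\le\tau^2$ occur. A $k$-tensor $Q$ splits into at most $D^k$ blocks $Q_{\boldsymbol\beta}$, where $\boldsymbol\beta=(\beta_1,\dots,\beta_k)$. Put $\beta_S=\max_{i\in S}\beta_i$, with $\beta_\emptyset=0$, and define the permutation invariant norm
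\[
[Q]_*=\max_{\boldsymbol\beta,S}\frac{\|Q_{\boldsymbol\beta}\|_S}{\sqrt{\beta_S\beta_{S^c}}}.
\]
By Lemma~\ref{lem:cum}, $[L_k]_*\le4(2\tau)^{k-2}$.

\medskip
\textbf{Division.} Let $Q$ be a symmetric $k$-tensor, $3\le k\le D$. Keep only the blocks whose first leg has maximal level. Multiply each of them by $k/m$, where $m$ is the number of its legs of maximal level, and apply $\widetilde\Sigma^{-1}$ to the first leg. Call the result $\widehat Q$. By symmetry of $Q$,
\begin{equation}\label{eq:div}
\ip{\widetilde\Sigma\xi}{\widehat Q(\xi^{\otimes(k-1)})}=\ip Q{\xi^{\otimes k}}.
\end{equation}
If $S$ does not contain the first leg, the retained blocks satisfy
\begin{equation}\label{eq:block}
\|\widehat Q_{\boldsymbol\beta}\|_S\le2D\sqrt{\beta_S/\beta_1}\,[Q]_*,\qquad \beta_S\le\beta_1 .
\end{equation}
Summing over blocks gives $[\widehat Q]\le2D^{k+1}[Q]_*$.

\medskip
\textbf{Substitution.} Let $P$ have at least two legs, and contract one of them with the first leg of $\widehat Q$. We claim that the resulting tensor $P'$ satisfies
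\begin{equation}\label{eq:subst}
[P']_*\le2D^2[P]_*[Q]_* .
\end{equation}
Fix a block of $P'$, a set $S$, and one of the at most $D$ levels $\beta$ of the contracted leg. Let $J$ and $J'$ be the free legs coming from $\widehat Q$ and $P$. After exchanging $S$ and $S^c$ if necessary, both $S\cap J$ and $S^c\cap J'$ are nonempty. The flattening then factors through the contracted leg, first by $\widehat Q$ and then by $P$. By \eqref{eq:block}, its norm is at most
\[
2D[Q]_*\sqrt{\beta_{S\cap J}/\beta}\cdot[P]_*\sqrt{\max(\beta,\beta_{S\cap J'})\,\beta_{S^c}}
\le2D[P]_*[Q]_*\sqrt{\beta_S\beta_{S^c}},
\]
where we used $\beta_{S\cap J}\le\beta$. Summing over $\beta$ proves \eqref{eq:subst}.

\medskip
\textbf{Recursion.} We look for $w=\sum_{k=3}^D\widehat Q_k(\xi^{\otimes(k-1)})$. The quadratic part of $L$ contributes $\ip{\Sigma\xi}w$ to the left side of \eqref{eq:formal}. By \eqref{eq:div}, that equation therefore reads
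\[
\sum_{k=3}^D\ip{Q_k}{\xi^{\otimes k}}\equiv\sum_{k=3}^D\ip{L_k}{(w-\xi/2)^{\otimes k}-(w+\xi/2)^{\otimes k}} .
\]
In degree $m$, the right side involves only the $Q_k$ with $k<m$. This determines the $Q_k$ recursively.

Let $R=D^6$ and $N_m=\sum_{k\le m}R^k[Q_k]_*$, so that $N_2=0$. Suppose that $N_{m-1}\le1$. Applying \eqref{eq:subst} to one leg at a time gives
\[
N_m\le8\sum_{k\ge3}(2\tau)^{k-2}\Big(\frac R2+\frac{2D^2N_{m-1}}R\Big)^k\le C\tau R^3\le\frac{6C}{D}\le1 .
\]
Thus $N_D\le1$, and $\|w\|_{(2\rho)}\le\sum_k(2\rho)^{k-1}\,2D^{k+1}[Q_k]_*\le N_D\le1$.
\end{proof}

\section{Hiding a Pure Shift}
In this section, we prove the following statement. All distances between laws are in total variation.

\begin{proposition}\label{prop:hide}
Let $t$ be centered and pure. It can be coupled with a vector $x$ so that the laws of $x$ and $x+t$ are both within $e^{-D/2}$ of $\mathcal N(0,(1+D^2)I_n)$.
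\end{proposition}

We use the polynomial moment inequality of Huang and Tropp \cite{HT}, in the form obtained by Hermitian dilation. Let $\omega$ have Poincar\'e constant at most $\alpha$, let $F(\omega)$ be a $d_1\times d_2$ matrix with polynomial entries, and let $p\ge\max\{3,\log(d_1+d_2)\}$. Then
\begin{equation}\label{eq:HT}
\big\|\,\|F-\E F\|_\op\big\|_p\le Cp\sqrt\alpha\,\big\|\,\|F_{\rm row}\|_\op+\|F_{\rm col}\|_\op\big\|_p ,
\end{equation}
where $F_{\rm row}$ and $F_{\rm col}$ are the block row and block column formed by the derivatives $\partial_iF$.

Let $Q$ have $j+2\le D+1$ legs and be symmetric in the last $j$. Each application of \eqref{eq:HT} to $Q(H_j(g))$ lowers the degree by one and adds a leg to the rows or the columns. With $p=D^2$, we obtain
\begin{equation}\label{eq:chaos}
\big\|\,\|Q(H_j(g))\|_\op\big\|_{D^2}\le(CD^3)^j\,[Q].
\end{equation}

\subsection{Noise with prescribed cumulants}
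For a polynomial $P$ with terms of degrees $2,\dots,D$, define the centered random vector
\[
U_P=g+\sum_{k=2}^DP_k\big(H_{k-1}(g)\big).
\]

\begin{lemma}\label{lem:realize}
Let $\Lambda_y(\xi)=\Lambda_0(\xi)+\ip{w(\xi)}y$, where $\Lambda_0$ and $w$ have terms of degrees $2,\dots,D$ and $\|w\|_{(\rho)}\le1$. On the set of $y$ with $\|\Lambda_y\|_{(\rho)}\le1/10$, there is a bounded smooth map $y\mapsto P(y)$ such that $U=U_{P(y)}$ satisfies
\[
L^U(\xi)\equiv|\xi|^2/2+\Lambda_y(\xi),\qquad
\big\|\,\|\nabla_gU\|_\op\big\|_{D^2}\le2,\qquad \big\|\,\|\nabla_yU\|_\op\big\|_{D^2}\le2 .
\]
\end{lemma}

\begin{proof}
Shifting the Gaussian gives the formal identity
\[
\E e^{\ip\xi{U_P}}=e^{|\xi|^2/2}\,\E\exp\Big(\sum_k\ip\xi{P_k(H_{k-1}(g+\xi))}\Big).
\]
Expanding the last expectation in cumulants,
\[
L^{U_P}\equiv|\xi|^2/2+P+\mathcal C(P),\qquad \mathcal C(P)=\sum_{m=2}^D\frac1{m!}\,\mathcal C_m(P,\dots,P).
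\]
The multilinear map $\mathcal C_m$ is given by the diagram formula for joint cumulants of Hermite polynomials \cite{PT}. We place a coefficient tensor at each of $m$ vertices. We contract some pairs of legs lying at different vertices, never using a first leg, so that the resulting graph is connected. We insert $\xi$ in all remaining legs, sum over all choices, and discard degrees above $D$. Each term has degree at least $m$, which is why $m\le D$.

There are at most $D^2$ legs, and hence at most $D^{4s}$ diagrams with $s$ edges. Each edge lowers the degree by two. By Lemma~\ref{lem:graph},
\begin{equation}\label{eq:Cm}
\|\mathcal C_m(P^1,\dots,P^m)\|_{(\rho)}\le\sum_{s\ge1}D^{4s}\rho^{-2s}\prod_i\|P^i\|_{(\rho)}\le\prod_i\|P^i\|_{(\rho)} .
\end{equation}
So $\mathcal C$ has Lipschitz constant at most $e^{1/5}-1<1/4$ on the ball $\|P\|_{(\rho)}\le1/5$. The equation $P+\mathcal C(P)=\Lambda_y$ has a unique solution in this ball, and it depends smoothly on $y$.

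Regard $\dot P=\nabla_yP$ as an $\R^n$-valued polynomial. The proof of \eqref{eq:Cm} is unchanged if one argument has an extra free leg. Differentiating the equation therefore gives $\|\dot P\|_{(\rho)}\le\|w\|_{(\rho)}+\|\dot P\|_{(\rho)}/4$, so $\|\dot P\|_{(\rho)}\le2$. Finally,
\[
\nabla_gU=I_n+\sum_k(k-1)P_k(H_{k-2}(g)),\qquad \nabla_yU=\sum_k\dot P_k(H_{k-1}(g)),
\]
and the two bounds follow from \eqref{eq:chaos}, since $CD^3\le\rho$.
\end{proof}

\subsection{From cumulants to total variation}

\begin{lemma}\label{lem:tv}
Let $\omega$ have a density and Poincar\'e constant at most $1$. Let $X=\Psi(\omega)\in\R^n$ be centered with all moments, where $\Psi$ is locally Lipschitz and $\|\,\|\nabla\Psi\|_\op\|_{4D}\le5$. Suppose that $k!\,|L^X_k-L^g_k|\le\varepsilon$ for $2\le k\le D$. Then, for $g$ independent of $X$, the law of $X+Dg$ is within $\varepsilon+\sqrt n\,2^{-D}$ of $\mathcal N(0,(1+D^2)I_n)$.
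\end{lemma}

\begin{proof}
For a Borel set $B$, let $h(x)=\mathbb P(x+Dg\in B)$. Bessel's inequality gives $|\nabla^kh|\le\sqrt{k!}\,D^{-k}\le D^{-k/2}$ for $k\le D+1$. For $0<\theta<1$, put $v(x)=\theta^{-1/2}\E\nabla h(\sqrt\theta x+\sqrt{1-\theta}g)$. Then $|\nabla^kv|\le D^{-k/2}$ for $1\le k\le D$. Gaussian integration by parts gives
\begin{equation}\label{eq:path}
2\frac d{d\theta}\E h(\sqrt\theta X+\sqrt{1-\theta}g)=\E\ip X{v(X)}-\E\operatorname{div}v(X).
\end{equation}
With the Appell polynomials of $X$, define
\[
u=v-\sum_{k<D}\frac1{k!}\big(\E\nabla^kv(X)\big)(A_k).
\]
By \eqref{eq:appell}, $\E\nabla^ju(X)=0$ for $j<D$, and $\nabla^Du=\nabla^Dv$. Also by \eqref{eq:appell}, the right side of \eqref{eq:path} equals
\[
\sum_{k=1}^{D-1}(k+1)\ip{\E\nabla^kv(X)}{L^X_{k+1}-L^g_{k+1}}+\E\ip X{u(X)} .
\]
The sum is at most $\varepsilon$ in absolute value.

It remains to bound $u$. A centered vector-valued function $F(\omega)$ satisfies $\|F\|_q\le C\|\nabla F\|_q$ for $2\le q\le4$. To see this, apply the Poincar\'e inequality to the coordinates of $F$ and then to $|F|^{q/2}$. Put $1/q_j=1/2-j/(4D)$. The chain rule and H\"older's inequality give
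\[
\|\nabla^ju(X)\|_{q_j}\le5C\,\|\nabla^{j+1}u(X)\|_{q_{j+1}},\qquad 0\le j<D .
\]
Thus $\|u(X)\|_2\le(5C)^DD^{-D/2}$. Since $\|X\|_2\le5\sqrt n$, we get $|\E\ip X{u(X)}|\le\sqrt n\,2^{-D}$. Integrating \eqref{eq:path} completes the proof.
\end{proof}

\subsection{The coupling}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Let $g,g_1,g_2,g_3$ be independent standard Gaussian vectors, independent of $t$. Put
\[
Y=t+\sigma(g_1+g_2),\qquad Y'=t+\sigma(g_1-g_2).
\]
The noises $Y-t$ and $Y'-t$ are independent, each with covariance $2\sigma^2I_n$. By purity and tensorization, $(Y,Y')$ has Poincar\'e constant at most $50\sigma^2$.

Take $w$ from Proposition~\ref{prop:formal}, and let $\Lambda_0$ be the part of degree at most $D$ of
\[
-L(w-\xi/2)-\sigma^2|w|^2-\sigma^2|\xi|^2/4 .
\]
By Lemma~\ref{lem:cum}, and Lemma~\ref{lem:graph} applied to one leg at a time,
\[
\|\Lambda_0\|_{(\rho)}\le\sum_{k\ge2}(2\tau)^k(1+\rho/2)^k+\sigma^2(1+\rho^2)\le1/20 .
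\]
Let $\mathcal K=\{y:\|\ip wy\|_{(\rho)}\le1/20\}$, a closed convex set containing $0$. Apply \eqref{eq:HT} with $p=D^4$ to each of the fewer than $2^k$ flattenings of the $k$-th coefficient of $\ip wY$. The $L^p$ norm of $\|\ip wY\|_{(\rho)}$ is then at most $Cp\sigma\|w\|_{(2\rho)}$, so
\begin{equation}\label{eq:bad}
\mathbb P(Y\notin\mathcal K)\le e^{-D^4}.
\end{equation}
Let $\pi$ be the nearest point projection onto $\mathcal K$, which is $1$-Lipschitz. Using Lemma~\ref{lem:realize}, define
\[
U=U_{P(\pi Y)},\qquad X_\pm=U\pm Y'/2 .
\]
These vectors are centered. As functions of $\omega=(g,Y,Y')$, they satisfy the Jacobian bound in Lemma~\ref{lem:tv}.

\medskip
\textbf{The cumulants.} By Lemma~\ref{lem:realize},
\begin{equation}\label{eq:mgf}
\E e^{\ip\xi{X_\pm}}\equiv\E\exp\big(|\xi|^2/2+\Lambda_0+\ip w{\pi Y}\pm\ip\xi{Y'}/2\big).
\end{equation}
If $\pi Y$ is replaced by $Y$, the logarithm of the right side becomes, up to degree $D$,
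\[
|\xi|^2/2+L(w\pm\xi/2)-L(w-\xi/2).
\]
For the minus sign, this is $|\xi|^2/2$. For the plus sign, \eqref{eq:formal} shows that the cumulants differ from the Gaussian ones by at most $k!\,2^{-D}|w_{k-1}|\le\sqrt n\,2^{-D}$.

A crude bound handles the replacement. The Euclidean norms of the coefficients of either exponent add up to at most $a=2\sqrt n(1+|Y|+|Y'|)$, and $\|a^D\|_2\le e^{CD^2}$ by the Poincar\'e inequality. By \eqref{eq:bad}, the coefficients in \eqref{eq:mgf} change by at most $e^{CD^2-D^4/2}$. Passing to cumulants multiplies this error by at most $e^{CD^3}$. So Lemma~\ref{lem:tv} applies to $X_\pm$ with $\varepsilon=2\sqrt n\,2^{-D}$.

\medskip
\textbf{Conclusion.} Set $x=X_+-t+Dg_3$. Then $x+t=X_++Dg_3$. The noise $Y'-t$ is symmetric and independent of $(t,U)$, so $x$ has the law of $X_-+Dg_3$. Both laws are within $3\sqrt n\,2^{-D}\le e^{-D/2}$ of $\mathcal N(0,(1+D^2)I_n)$.
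\end{proof}

\section{Critical Radius: The Adversarial Setting}
In this section, we write a subgaussian vector as a sum of conditionally pure increments, hide each of them, and deduce the main theorems.

\begin{proposition}\label{prop:all}
Let $1\le a\le4$, and suppose that
\begin{equation}\label{eq:subg}
\E e^{\ip vt}\le a\exp\big(D^{-42}|v|^2/2\big)\qquad\text{for all }v\in\R^n .
\end{equation}
Then $t$ can be coupled with a vector $x$ so that the laws of $x$ and $x+t$ are both within $e^{-D/4}+2D^{-21}\sqrt{\log a}$ of $\mathcal N(0,D^4I_n)$.
\end{proposition}

\begin{proof}
By Jensen's inequality, every conditional expectation of $t$ satisfies \eqref{eq:subg}.

\medskip
\textbf{Discretization.} We have $\E|t|^2\le n$. After enlarging the probability space, there is an event of probability exactly $e^{-D}$ outside which $|t|\le\sqrt n\,e^{D/2}$. Take this event as one cell, and divide its complement into finitely many cells on which $t$ has sufficiently small oscillation. The conditional expectation $t_0$ of $t$ on this partition satisfies $|t_0|\le e^D$ and $\E|t-t_0|\le3\sqrt n\,e^{-D/2}$.

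\medskip
\textbf{The chain.} Given $t_j$, draw $Z_j$ as in Lemma~\ref{lem:pure} and put $t_{j+1}=\E[t_j\mid Z_j]$. This defines a Markov chain $t_0,Z_0,t_1,Z_1,\dots,t_D$.

Let $\mu$ satisfy \eqref{eq:subg} and let $\nu$ have mean $m$. The variational formula for relative entropy gives $\ip vm\le\mathrm{KL}(\nu\|\mu)+\log a+D^{-42}|v|^2/2$. Optimizing over $v$ and averaging over $Z_j$, we obtain
\[
\E|t_{j+1}|^2\le2D^{-42}\big(I(t_j;Z_j)+\log a\big)\le\frac8D\,\E|t_j|^2+\frac{2ne^{-D}}{D^2}+2D^{-42}\log a .
\]
Hence $\E|t_D|^2\le ne^{-D}+4D^{-42}\log a$.

\medskip
\textbf{The sum.} Given $Z_j$, the increment $t_j-t_{j+1}$ is centered and pure. Using fresh randomness, construct $x_j$ and $y_j=x_j+t_j-t_{j+1}$ by Proposition~\ref{prop:hide}. Given $Z_j$, this pair is independent of all pairs with larger index. By downward induction, each of $(x_j)_{j<D}$ and $(y_j)_{j<D}$ is within $De^{-D/2}$ of a sequence of independent $\mathcal N(0,(1+D^2)I_n)$ vectors.

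Let $g$ be independent of everything else, let $c^2=D^4-D(1+D^2)\ge1$, and put $x=\sum_jx_j+cg$. Then
\[
x+t=\sum_jy_j+cg+(t-t_0+t_D).
\]
Since $g$ is independent, deleting the last term changes the law by at most $\E|t-t_0|+\E|t_D|$. Adding the errors proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $D=\lceil C_0\log(2n/\delta)\rceil$ and $\lambda\ge D^{23}$. Apply Proposition~\ref{prop:all} with $a=1$ to $D^2t/\lambda$, and divide by $D^2$. This gives $x$ such that $-x$ and $x+t/\lambda$ are both within $e^{-D/4}\le\delta/2$ of $\gamma_n$. Couple each of them maximally with a standard Gaussian vector.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:convex} and~\ref{thm:main}]
Let $D=\lceil C_0\log(2n)\rceil$ and $\gamma_n(A),\gamma_n(B)\ge2/3$. We claim that
\begin{equation}\label{eq:key}
\fw\big(\R^n\setminus(A+B)\big)\le CD^{23}.
\end{equation}
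Otherwise, Lemma~\ref{lem:prior} with $W=D^{23}$ gives a random vector $t\notin A+B$ such that $D^2t$ satisfies \eqref{eq:subg} with $a=4$. By Proposition~\ref{prop:all}, after rescaling, there is $x$ such that $-x$ and $x+t$ are both within $0.1$ of $\gamma_n$. With probability at least $1/3-0.2>0$, we have $-x\in A$ and $x+t\in B$. Then $t\in A+B$, a contradiction.

By \eqref{eq:key}, there is a seminorm with $\E\|g\|\le2CD^{23}$ whose open unit ball lies in $A+B$. Theorem~\ref{thm:convex} follows with $K=\{x:\|x\|\le4CD^{23}\}$.

Finally, suppose that $A$ satisfies \eqref{eq:adv}. Choose a Borel set $B$ disjoint from $A+rT$ with $\gamma_n(B)\ge0.9$. Then $rT$ is disjoint from $(-A)+B$. So \eqref{eq:key} gives $\fw(T)/r=\fw(rT)\le CD^{23}$, which is the second assertion of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Open problem]
We do not know the optimal power of $\log n$ in Theorem~\ref{thm:main}.By Section~\ref{s:cube}, it is at least $1/2$. For $T\subseteq S^{n-1}$, one may also ask whether $\log n$ can be replaced by the dimension-free quantity $\log(2+\fw(T))$.
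\end{remark}

\section{Declaration of AI Use}
This paper, including its proofs, was written by an AI system.

\end{document}
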